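# Worst-case efficiency of pooled posteriors in likelihood-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling posteriors built from a few summary statistics each has been proposed as a substitute for one likelihood-free analysis of all the summaries. We determine how much this can cost. We work in the usual Gaussian large-sample limit, with $p$ parameters and $d$ compatible summaries whose covariance matrix has condition number at most $\kappa$. Each component posterior uses at most $s<d$ of the summaries and must identify the parameters. For linear opinion pools with any number of components and the best non-random weights, the worst-case risk relative to the joint posterior is exactly $(1+\kappa_s)^2/(4\kappa_s)$, where $\kappa_s=1+(\kappa-1)(d-s)/(d-p)$. For arbitrary combination rules it is exactly $\coth^2\{(s-p+1)\tau\}$, where $\cosh\tau=(\kappa+1)/(\kappa-1)$. This value does not depend on $d$ and is attained by allowing negative weights. The improvement is expensive in posterior draws. For fixed $p$ and $\kappa$, as $d/s\to\infty$, the best worst-case risk falls in steps when the number of draws passes $d/s,(d/s)^3,\dots,(d/s)^{2(s-p)+1}$.

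## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, Bayesian inference is usually based on summary statistics. Likelihood-free inference (LFI) then faces a trade-off. More summaries give a smaller asymptotic variance (Frazier et al., 2018; Li and Fearnhead, 2018), but they make the posterior harder to approximate (Blum, 2010).

Frazier, Drovandi, Kock and Nott (2022), hereafter FDKN, propose running separate low-dimensional analyses and mixing the resulting posteriors. For two components, they find the weight that minimises the asymptotic risk of the pooled mean, which is then no larger than the risk of either component. They leave larger pools and nonlinear pools for future work. Their comparison with the posterior given all the summaries is empirical: in a g-and-k experiment, the pool comes within about five percent of it.

We ask how close to the joint posterior any such method can be guaranteed to come. There are $p$ parameters and $d$ summaries, and the asymptotic covariance of the summaries has condition number at most $\kappa$. The analyst may use every identifying subset of at most $s$ summaries. Within the Gaussian large-sample framework of FDKN, we make three contributions.

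First, we find the exact worst-case risk of the best linear opinion pool with non-random weights, together with closed-form weights that attain the bound. To guarantee near efficiency, components must be allowed to contain nearly all the summaries. If $s=o(d)$, the worst case is asymptotically that of an estimator which ignores the covariance of the summaries altogether.

Second, we find the exact worst-case risk over all functions of the component posteriors. The excess risk now decays geometrically in $s$, whatever the value of $d$. A linear combination with some negative weights is optimal, so nonlinear pooling cannot improve this guarantee.

Third, we determine how many posterior draws the improvement requires when $d/s\to\infty$. Each further step in the geometric decay multiplies the required number by a factor of order $(d/s)^2$. The lower bound covers nonlinear rules that choose their subsets adaptively.

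Section 2 describes the pools and related work. Section 3 treats linear opinion pools, Section 4 treats arbitrary rules, and Section 5 discusses the scope of the results. The extremal examples are in Appendix A and the proofs are in Appendix B.

## 2 Likelihood-free inference with subsets of summaries

### 2.1 Pooled posteriors

Let $\theta\in\mathbb R^p$ be the parameter, and let $S\in\mathbb R^d$ be a vector of summaries computed from $n$ observations. For $I\subseteq\{1,\dots,d\}$, write $S_I$ for the corresponding subvector, $\widetilde\pi(\theta\mid S_I)$ for an LFI posterior based on it, and $\bar\theta_I$ for the mean of that posterior. A linear opinion pool (Stone, 1961) is a mixture

$$\widetilde\pi_\omega(\theta)=\sum_I\omega_I\,\widetilde\pi(\theta\mid S_I),\qquad \omega_I\ge0,\quad\sum_I\omega_I=1 .$$

Its mean is $\bar\theta(\omega)=\sum_I\omega_I\bar\theta_I$. We allow any number of subsets, which may overlap. The constraint $|I|\le s$ expresses that each analysis is low-dimensional. When the weights sum to one but may be negative, we call $\bar\theta(\omega)$ a *signed pool*. A signed pool is only a point estimator.

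### 2.2 Related work

Pools of several LFI posteriors are fitted by stacking in Yao et al. (2023) and are interpreted through randomised distances in Wang and Nott (2026). Optimal linear combinations of given estimators are studied by Chen et al. (2016) for moment conditions and by Sánchez et al. (2017) for correlated Gaussian posteriors. We are not aware of an earlier sharp bound on the loss caused by limiting the dimension of the components when the summaries are correlated.

Several of our tools are known.

- Jacobi (1841) wrote least squares as a determinant-weighted average of fits to $p$ observations. Dereziński and Warmuth (2018) treat larger subsets.
- Determinant-weighted averages of inverse principal submatrices are computed by Mutný et al. (2020) and Rodomanov and Kropotov (2020).
- The weights in (3) below form a fixed-size extended L-ensemble (Tremblay et al., 2023), and Fanuel et al. (2022) relate averages under extended L-ensembles to ridge regularisation. Parts (a) and (b) of Lemma 3 are versions of these identities.
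- Lemma 2 refines the Kantorovich bound on the inefficiency of least squares (see Bloomfield and Watson, 1975).
- Matching a Chebyshev polynomial with a tridiagonal example is a standard device in the analysis of conjugate gradients and first-order optimisation (Greenbaum, 1979; Nesterov, 2004).

## 3 Worst-case efficiency of pooled posteriors

### 3.1 Defining efficiency: asymptotic framework

We write $\mathrm{Id}$ for an identity matrix and $\preceq$ for the positive semi-definite order. Let $b(\theta)$ be the limiting mean of the simulated summaries and $\theta_0$ the true parameter.

**Assumption 1.** $\sqrt n\{S-b(\theta_0)\}\Rightarrow N(0,V)$ with $V$ positive definite, and $B=\nabla b(\theta_0)\in\mathbb R^{d\times p}$ has rank $p$.

Let $B_I$ contain the rows of $B$ indexed by $I$, and let $V_I$ be the corresponding principal submatrix of $V$. Call $I$ *identifying* if $B_I$ has rank $p$. Let $\mathcal I_s$ be the family of identifying subsets of size at most $s$. For identifying $I$ define

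$$\Sigma_I=(B_I^\top V_I^{-1}B_I)^{-1},\qquad A_Ix=\Sigma_IB_I^\top V_I^{-1}x_I\quad(x\in\mathbb R^d).$$

We drop the subscript when $I=\{1,\dots,d\}$.

**Assumption 2.** For each identifying $I$, the posterior density $\widetilde\pi_I$ of $t=\sqrt n(\theta-\theta_0)-A_I\sqrt n\{S-b(\theta_0)\}$ satisfies
$$\int(1+\|t\|)\,|\widetilde\pi_I(t)-N(t;0,\Sigma_I)|\,dt=o_p(1).$$

These are the compatibility and Bernstein–von Mises conditions used by FDKN, imposed here on each identifying subset. They give $\sqrt n(\bar\theta_I-\theta_0)=A_I\sqrt n\{S-b(\theta_0)\}+o_p(1)$.

Take the loss $L(\theta,\delta)=(\delta-\theta)^\top H(\delta-\theta)$ with $H$ positive definite. For non-random weights, the trimmed asymptotic risk used by FDKN is then

$$\mathcal R(\omega)=\lim_{\nu\to\infty}\liminf_{n\to\infty}\mathbb E\min[nL\{\theta_0,\bar\theta(\omega)\},\nu]=\operatorname{tr}\{HA(\omega)VA(\omega)^\top\},\tag{1}$$

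where $A(\omega)=\sum_I\omega_IA_I$. The same holds for estimated weights that converge in probability to $\omega$. The joint posterior mean has risk $\operatorname{tr}(H\Sigma)$.

Expression (1) is the exact risk in the Gaussian model

$$X\sim N(B\theta,V),\qquad \pi(\theta\mid X_I)=N(\theta;A_IX,\Sigma_I),\tag{2}$$

in which we work from now on. Every pair $(B,V)$ occurs. For independent $N(B\theta,V)$ observations summarised by their mean, with a flat prior, (2) holds exactly after rescaling.

**Definition (Worst-case ratio).** Fix $p\le s<d$ and $\kappa>1$. The worst-case ratio of a class of estimators is

$$\sup_{B,V,H}\ \inf_\delta\ \sup_\theta\ \frac{\mathbb E_\theta L(\theta,\delta)}{\operatorname{tr}(H\Sigma)} .$$

The outer supremum is over $B$ of rank $p$, positive definite $H$, and $V$ with $\lambda_{\max}(V)/\lambda_{\min}(V)\le\kappa$. The estimator $\delta$ ranges over the class and may depend on $(B,V,H)$.

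Rescaling individual summaries does not change any posterior in (2). In applying our upper bounds, one may therefore use the scaling that makes $\kappa$ smallest.

### 3.2 Linear opinion pools

Let $\rho_{\rm sel}$ be the worst-case ratio for selecting one subset in $\mathcal I_s$. Let $\rho_{\rm pool}$ be the ratio for linear opinion pools over $\mathcal I_s$. In both cases the choice is non-random.

**Theorem 1.** *Let $p\le s<d$, $\kappa>1$ and $\kappa_s=1+(\kappa-1)(d-s)/(d-p)$. In model (2),*

$$\rho_{\rm sel}=1+\kappa\,\frac{d-s}{s-p+1},\qquad\rho_{\rm pool}=\frac{(1+\kappa_s)^2}{4\kappa_s}.$$

*The weights*

$$\omega_I\propto\frac{\det V_I}{\det\Sigma_I},\qquad I\text{ identifying},\ |I|=s,\tag{3}$$

*satisfy $A(\omega)VA(\omega)^\top\preceq\rho_{\rm pool}\,\Sigma$ whenever $V$ has condition number at most $\kappa$.*

Pooling is thus much safer than selection: as $d$ grows with $s$ fixed, $\rho_{\rm pool}$ stays bounded and $\rho_{\rm sel}$ does not. The weights (3) do not depend on the loss. Up to normalisation, each uses only quantities from its own component. At $\kappa=1$, the expression for $\rho_{\rm sel}$ reduces to the subset selection bound of Avron and Boutsidis (2013).

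Theorem 1 also limits what pooling can achieve. We have $\rho_{\rm pool}\le1+\epsilon$ if and only if

$$\frac{d-s}{d-p}\le\frac{2\epsilon+2\sqrt{\epsilon(1+\epsilon)}}{\kappa-1}.$$

For $\kappa=10$, a guarantee of five percent requires components that omit at most about six percent of the summaries.

If $s=o(d)$, then $\rho_{\rm pool}$ tends to $(1+\kappa)^2/(4\kappa)$. This is the Kantorovich constant, the worst-case ratio of ordinary least squares. When $s$ is somewhat smaller than $\sqrt d$, choosing the weights from the data does not help.

**Corollary 1.** *Fix $p$ and $\kappa>1$, and let $d\to\infty$ with $s\ge p$ and $s^2\log d=o(d)$. In model (2), the worst-case ratio of linear opinion pools over $\mathcal I_s$ whose weights are arbitrary measurable functions of $X$ tends to $(1+\kappa)^2/(4\kappa)$.*

The pool (3) has many components, but for fixed $p$ and $\kappa$ a number of order $d/s$ comes close to the same guarantee. A smaller order does not.

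**Corollary 2.** *In the setting of Theorem 1, the worst-case ratio of pools with non-random weights and at most $K$ components is at most $\rho_{\rm pool}+(\rho_{\rm sel}-\rho_{\rm pool})/K$. If $Ks<d$, it is at least $1+\kappa(d-Ks)/(Ks-p+1)$.*

### 3.3 Example: one informative summary and many controls

A simple case shows where the loss comes from. Let $X_0\sim N(\theta,1)$. Let $X_1,\dots,X_m$ be independent standard normal summaries, each with covariance $\varrho/\sqrt m$ with $X_0$, where $|\varrho|<1$. They act as control variates. The joint posterior mean is $X_0-\varrho m^{-1/2}\sum_{i\ge1}X_i$, with risk $1-\varrho^2$.

A component containing $X_0$ and a fraction $\alpha$ of the controls gives each of those controls its correct coefficient. Averaging equally over all such components multiplies every control coefficient by $\alpha$. The risk becomes $1-\varrho^2+(1-\alpha)^2\varrho^2$. The corrections made by different components should be added, but a mixture can only average them.

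Negative weights repair this example. Weight $1/\alpha$ on the pool and weight $1-1/\alpha$ on $X_0$ recover the joint posterior mean. We next determine how far such extrapolation can go.

## 4 Pooling by arbitrary rules

### 4.1 Exact component posteriors

Let $\rho_{\rm all}$ be the worst-case ratio over all measurable, possibly randomised, functions of the posteriors $\{\pi(\cdot\mid X_I):I\in\mathcal I_s\}$. Put

$$\tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad\cosh\tau=\frac{\kappa+1}{\kappa-1},\quad\coth^2\tau=\frac{(1+\kappa)^2}{4\kappa}.$$

**Theorem 2.** *Let $p\le s<d$ and $\kappa>1$. In model (2),*

$$\rho_{\rm all}=\coth^2\{(s-p+1)\tau\}.$$

*Whenever $V$ has condition number at most $\kappa$, some signed pool over $\mathcal I_s$ satisfies $A(\omega)VA(\omega)^\top\preceq\rho_{\rm all}\,\Sigma$.*

For large $\kappa$ and small $\epsilon$, a ratio of $1+\epsilon$ requires about $p+\frac14\sqrt\kappa\log(4/\epsilon)$ summaries per component, regardless of $d$. Matrix weights and nonlinear pools have no better worst case than scalar signed weights. Table 1 evaluates the three ratios.

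| $s$ | $\rho_{\rm sel}$ | $\rho_{\rm pool}$ | $\rho_{\rm all}$ |
|---:|---:|---:|---:|
| 3 | 4501 | 25.50 | 25.50 |
| 6 | 1051 | 23.85 | 2.258 |
| 12 | 361 | 20.55 | 1.075 |
| 24 | 110.1 | 13.95 | 1.001 |
| 36 | 36.3 | 7.36 | 1.000 |

*Table 1: Worst-case ratios for $p=3$, $d=48$ and $\kappa=100$.*

### 4.2 Finitely many posterior draws

LFI posteriors are normally available only through samples, and negative weights magnify sampling error. To measure this cost, consider rules that make $M$ requests. At each request the rule chooses $I\in\mathcal I_s$, possibly at random and in the light of earlier draws. It receives a fresh draw from $N(A_IX,\Sigma_I)$, with the same $X$ throughout. It then reports any function of what it has seen. Let $\rho_M$ be the worst-case ratio of this class.

**Theorem 3.** *Fix $p$, $\kappa>1$ and an integer $\ell\ge0$. In model (2), let $(d,s,M)$ vary with $s\ge p$ and $d/s\to\infty$.*

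*(i) If $M/(d/s)^{2\ell+1}\to0$, then $\liminf\rho_M\ge\coth^2(\ell\tau)$, where $\coth^20=\infty$.*

*(ii) If $M/(d/s)^{2\ell+1}\to\infty$ and $s-p\ge\ell$, then $\limsup\rho_M\le\coth^2\{(\ell+1)\tau\}$. This is achieved by a non-adaptive linear combination of the draws.*

*In particular, if $s-p\ge\ell$ and $(d/s)^{2\ell+1}\ll M\ll(d/s)^{2\ell+3}$, then $\rho_M\to\coth^2\{(\ell+1)\tau\}$.*

The case $\ell=0$ supports the proposal of FDKN. With $d/s\ll M\ll(d/s)^3$, averaging draws from the linear opinion pool (3) is asymptotically worst-case optimal among all rules. Improving on it takes at least order $(d/s)^3$ draws. To reach a ratio of $1+\epsilon$, the exponent must grow to about $\frac12\sqrt\kappa\log(4/\epsilon)$. A cost that grows rapidly with the number of summaries therefore remains, although every individual analysis is low-dimensional.

## 5 Discussion

Our results concern the worst case, and particular models can be much more favourable. They also concern the Gaussian limit, with $n\to\infty$ taken before $d$ grows. Theorem 3 does not give the limit of $\rho_M$ when $M$ is exactly of order $(d/s)^{2\ell+1}$.

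The chains behind the $\coth^2$ lower bounds contain summaries whose mean does not vary with $\theta$. Such summaries occur in practice. In a first-order moving average model, the autocovariance at lag two has mean zero but is correlated with those at lower lags. Some restriction of this kind is needed, since for $p=1$ the one-summary posteriors reveal $X$ if no entry of $B$ is zero. The bound for linear opinion pools is less delicate: for $p=1$ it is unchanged when every summary is required to be informative (Appendix A.2).

Finally, components here are subsets of a given list of summaries. An analyst who knows $B$ and $V$ could instead form the $p$ summaries $B^\top V^{-1}S$, which lose nothing asymptotically (Li and Fearnhead, 2018). Our signed pools serve to show that the lower bounds are sharp, and we do not propose them as algorithms. When there are many correlated summaries, the results favour combining summaries before computing posteriors.

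## Appendix A: Extremal examples

Throughout the appendices,

$$m=d-p,\qquad k=s-p,\qquad\alpha=k/m,\qquad\kappa_s=\kappa-\alpha(\kappa-1).$$

**Reduction to one parameter.** For the lower bounds it suffices to take $p=1$. Given a one-parameter model with $m+1$ summaries, append $p-1$ independent $N(\theta_i,1)$ summaries, one for each further parameter. Every identifying subset contains all the appended summaries, and hence at most $k+1$ of the original ones. Every posterior factorises. With the further parameters held fixed, their posteriors supply only independent randomisation.

Taking $H=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ with $\epsilon\downarrow0$ transfers any lower bound from the one-parameter model. The reduction preserves $m$ and $k$, and changes $d/s$ by a factor bounded in terms of $p$.

### A.1 Grouped summaries

Let $J$ be a symmetric matrix indexed by $0,\dots,\ell$, with spectrum in $[1,\kappa]$. Split the summaries into nonempty groups of sizes $n_0,\dots,n_\ell$. Let $g_i$ be the indicator vector of group $i$ divided by $\sqrt{n_i}$, and let $G=(g_0,\dots,g_\ell)$. Set

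$$B=g_0,\qquad V=GJG^\top+\kappa(\mathrm{Id}-GG^\top).$$

The spectrum of $V$ lies in $[1,\kappa]$. Writing $u_i$ for the coordinate vectors, we have $\xi=G^\top X\sim N(\theta u_0,J)$. The residual $X^\perp=X-G\xi$ is ancillary and independent of $\xi$. Hence $\Sigma=1/(J^{-1})_{00}$.

**Lemma 1.** *Let $I$ contain a fraction $t_i$ of group $i$, and put $T=\{i:t_i>0\}$. Then $I$ is identifying if and only if $0\in T$. In that case its posterior is the posterior given $\eta=(\xi_i+\zeta_i)_{i\in T}$, where the $\zeta_i$ are linear functions of $X^\perp$, and*

$$\operatorname{Cov}(\eta)=J_T+\kappa\operatorname{diag}(1/t_i-1)\succeq\operatorname{diag}(1/t_i).$$

*Proof.* The first claim follows from $B=g_0$. Let $\eta_i=h_i^\top X$ be $\sqrt{n_i}$ times the mean of the selected summaries in group $i$. Then $h_i^\top g_i=1$ and $\|h_i\|^2=1/t_i$. The vectors $h_i-g_i$ are orthogonal to each other and to the columns of $G$, and have squared norms $1/t_i-1$. This gives the representation and the covariance. The inequality uses $J_T\succeq\mathrm{Id}$ and $\kappa\ge1$.

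The rest of $X_I$ consists of within-group contrasts. Their coefficient vectors are eigenvectors of $V$ orthogonal to $B$ and to each $h_i$. The contrasts are therefore ancillary and independent of $\eta$. ∎

### A.2 An example for linear opinion pools

For $\mu\in[1,\kappa]$ define

$$\bar r(\mu)=\frac{\kappa(1-\alpha)}{\kappa(1-\alpha)+\alpha\mu}.$$

Apply $4xy\le(x+y)^2$ to the two terms on the left of the identity

$$\kappa(\mu-1)+\kappa_s(\kappa-\mu)=(\kappa-1)\{\kappa(1-\alpha)+\alpha\mu\}.$$

The two terms are equal at some $\mu\in(1,\kappa)$, so

$$\max_{1\le\mu\le\kappa}\bar r(\mu)^2\,\frac{(\mu-1)(\kappa-\mu)}{\kappa}=\frac{(\kappa_s-1)^2}{4\kappa_s}.\tag{4}$$

In the grouped model take $\ell=1$, $n_0=1$, $n_1=m$ and

$$J=\begin{pmatrix}1+\kappa-\mu&c\\c&\mu\end{pmatrix},\qquad c=\sqrt{(\mu-1)(\kappa-\mu)}.$$

This matrix has eigenvalues $1$ and $\kappa$, and $\Sigma=\kappa/\mu$. Each $I\in\mathcal I_s$ has $t_0=1$ and $t_1\le\alpha$. By Lemma 1,

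$$A_IX=\xi_0-\beta_I\eta_1,\qquad\beta_I=\frac{ct_1}{\mu t_1+\kappa(1-t_1)}\le\frac c\mu\{1-\bar r(\mu)\},\tag{5}$$

where the term in $\eta_1$ is absent if $t_1=0$.

The mean of a linear opinion pool with non-random weights is thus $\xi_0-\beta\xi_1$ plus a linear function of $X^\perp$, with $\beta$ obeying the same upper bound. Its variance is at least

$$\Sigma+\mu(c/\mu-\beta)^2\ge\Sigma\left\{1+\bar r(\mu)^2\,\frac{(\mu-1)(\kappa-\mu)}\kappa\right\}.\tag{6}$$

The zero entries of $B$ are not essential here. Replace $B$ by $g_0+\epsilon g_1$ with $\epsilon>0$, and let $-\beta_I$ still denote the coefficient of $\eta_1$. Subsets inside group 1 become identifying, but they have $\beta_I=-1/\epsilon<0$. All other $\beta_I$ are continuous at $\epsilon=0$. So $\beta$ obeys the bound in (5) up to $o(1)$, and the pool has variance at least $\operatorname{Var}\{\xi_0-\beta(\xi_1-\epsilon\xi_0)\}$. Minimising this quadratic over the allowed half-line and letting $\epsilon\downarrow0$ recovers (6).

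### A.3 A chain for arbitrary rules

For $\ell\ge1$, let $P$ be the transition matrix of the reflecting random walk on $\{0,\dots,\ell\}$. Thus $P_{01}=P_{\ell,\ell-1}=1$, and $P_{i,i\pm1}=1/2$ for $0<i<\ell$. By reversibility, a diagonal similarity turns $P$ into a symmetric tridiagonal matrix $\widetilde P$ with spectrum in $[-1,1]$. Put

$$J=\tfrac12(\kappa-1)(\cosh\tau\ \mathrm{Id}-\widetilde P).$$

Its spectrum lies in $[1,\kappa]$. Let $J_-$ be $J$ without its last row and column. We claim that

$$(J^{-1})_{00}\big/(J_-^{-1})_{00}=\coth^2(\ell\tau).\tag{7}$$

Diagonal similarities preserve both entries, so we may compute with $P$. The vector $f_i=\cosh\{(\ell-i)\tau\}$ satisfies

$$(\cosh\tau\ \mathrm{Id}-P)f=\sinh\tau\,\sinh(\ell\tau)\,u_0.$$

The $(0,0)$ entry of the inverse is therefore $\coth(\ell\tau)/\sinh\tau$. With the last row and column removed, the vector $f_i=\sinh\{(\ell-i)\tau\}$ is mapped to $\sinh\tau\cosh(\ell\tau)\,u_0$. The entry is then $\tanh(\ell\tau)/\sinh\tau$, and (7) follows.

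## Appendix B: Proofs of main results

We begin with two lemmas for the upper bounds. Rescale $X$ by a constant so that $\mathrm{Id}\preceq V\preceq\kappa\,\mathrm{Id}$, and reparametrise linearly so that $B^\top B=\mathrm{Id}$. Neither step affects the weights (3) or the inequalities to be proved.

Complete $B$ to an orthogonal matrix $(B,Q)$, and put

$$V_0=B^\top VB,\qquad D=B^\top VQ,\qquad W=Q^\top VQ.$$

Let $\mu_1,\dots,\mu_m\in[1,\kappa]$ be the eigenvalues of $W$. Block inversion gives

$$A=B^\top-DW^{-1}Q^\top,\qquad\Sigma=V_0-DW^{-1}D^\top.$$

For a real function $r$ define

$$A[r]=A+DW^{-1}r(W)Q^\top,\qquad\Psi(r)=\max_i\ r(\mu_i)^2\,\frac{(\mu_i-1)(\kappa-\mu_i)}\kappa.$$

**Lemma 2.** *$A[r]X$ is unbiased for $\theta$, and its covariance is at most $\{1+\Psi(r)\}\Sigma$.*

*Proof.* Since $Q^\top B=0$ and $AVQ=0$, the estimator is unbiased with covariance $\Sigma+DW^{-1}r(W)^2D^\top$.

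Take $0<a<1$ and $b>\kappa$. The Schur complements of $V-a\,\mathrm{Id}$ and $b\,\mathrm{Id}-V$ give

$$V_0-a\,\mathrm{Id}\succeq D(W-a\,\mathrm{Id})^{-1}D^\top,\qquad b\,\mathrm{Id}-V_0\succeq D(b\,\mathrm{Id}-W)^{-1}D^\top.$$

Add $b$ times the first inequality to $a$ times the second, divide by $b-a$, and subtract $DW^{-1}D^\top$. This yields $\Sigma\succeq Df(W)D^\top$, where

$$f(\mu)=\frac{a+b-\mu}{(\mu-a)(b-\mu)}-\frac1\mu=\frac{ab}{\mu(\mu-a)(b-\mu)}.$$

Consequently

$$DW^{-1}r(W)^2D^\top\preceq\max_i\frac{r(\mu_i)^2}{\mu_if(\mu_i)}\ \Sigma.$$

Let $a\uparrow1$ and $b\downarrow\kappa$. ∎

Write $e_j(x)$ for the $j$th elementary symmetric polynomial of a list $x$, with $e_{-1}=0$, and $x_{-i}$ for the list without its $i$th entry. Put $e_j=e_j(\mu_1,\dots,\mu_m)$. For a list of $v$ numbers in $[1,\kappa]$ and $0\le j\le v$,

$$(j+1)e_{j+1}(x)=\sum_{|T|=j}\Big(\prod_{i\in T}x_i\Big)\sum_{i\notin T}x_i.$$

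It follows that

$$e_1(x)-\kappa j\le(j+1)\frac{e_{j+1}(x)}{e_j(x)}\le\min\{e_1(x),\ \kappa(v-j)\}.\tag{8}$$

Let $q_I=\det V_I\,\det(B_I^\top V_I^{-1}B_I)$. This is positive for identifying $I$ and zero otherwise. For $0\le j\le m$, let $\omega^{(j)}$ be the probability weights proportional to $q_I$ on subsets of size $p+j$. The weights (3) are $\omega^{(k)}$.

**Lemma 3.** *For $0\le j\le m$:*

*(a) $\sum_{|I|=p+j}q_I=e_j$.*

*(b) $A(\omega^{(j)})=A[r_j]$, where $r_j(\mu)=\sum_{l=0}^j(-\mu)^le_{j-l}/e_j$. Moreover, $r_j(\mu_i)=e_j(\mu_{-i})/e_j$.*

*(c) $\sum_I\omega_I^{(j)}\Sigma_I\preceq\phi_j\Sigma$, where $\phi_j=1+\kappa(m-j)/(j+1)$.*

*Proof.* Any $d\times d$ matrix $Y$ satisfies $\det(Y+\lambda\mathrm{Id})=\sum_I\lambda^{d-|I|}\det Y_I$. Take $\lambda>0$ and $Y=V+tEB^\top$, where $E$ is any $d\times p$ matrix. Applying the matrix determinant lemma and comparing coefficients of $t^p$ gives

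$$\sum_I\lambda^{d-|I|}\det V_I\,\det(B_I^\top V_I^{-1}E_I)=\det(V+\lambda\mathrm{Id})\det\{B^\top(V+\lambda\mathrm{Id})^{-1}E\}.\tag{9}$$

Non-identifying subsets contribute zero.

(a) For $E=B$, the right side of (9) equals $\det(W+\lambda\mathrm{Id})=\sum_je_j\lambda^{m-j}$, by the Schur determinant formula. Compare coefficients.

(b) Let $E$ be $B$ with one column replaced by an arbitrary vector. Cramer's rule on both sides of (9), for each column in turn, gives

$$\sum_{I\text{ identifying}}\lambda^{d-|I|}q_IA_I=\det(W+\lambda\mathrm{Id})\{B^\top-D(W+\lambda\mathrm{Id})^{-1}Q^\top\}.$$

In an eigenbasis of $W$, the matrix $\det(W+\lambda\mathrm{Id})(W+\lambda\mathrm{Id})^{-1}$ is diagonal with entries $\prod_{l\ne i}(\mu_l+\lambda)$. The coefficient of $\lambda^{m-j}$ in this product is $e_{j-1}(\mu_{-i})$. The identity

$$e_j=e_j(\mu_{-i})+\mu_ie_{j-1}(\mu_{-i})\tag{10}$$

now shows that $A(\omega^{(j)})=A[r]$ with $r(\mu_i)=e_j(\mu_{-i})/e_j$. Iterating (10) gives the polynomial form.

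(c) By rotating the parameter, it suffices to prove the inequality for the $(p,p)$ entry. Write $B=(B',b_p)$, and define $q'_I$ from $B'$ as $q_I$ was defined from $B$. The determinant of an empty matrix is one. For identifying $I$, the cofactor formula gives $q_I(\Sigma_I)_{pp}=q'_I$. For all other $I$ we have $q_I'\ge0$.

Let $\mu'$ list the $m+1$ eigenvalues of $W'=(b_p,Q)^\top V(b_p,Q)$. Part (a), applied to $B'$, yields

$$\sum_I\omega^{(j)}_I(\Sigma_I)_{pp}\le e_{j+1}(\mu')/e_j.$$

Let $z_i$ be the first coordinates of orthonormal eigenvectors of $W'$. Deleting the first row and column of $W'$ leaves $W$. The cofactor formula for $W'+\lambda\mathrm{Id}$ and block inversion of $W'$ give, respectively,

$$e_j=\sum_iz_i^2\,e_j(\mu'_{-i}),\qquad1/\Sigma_{pp}=\sum_iz_i^2/\mu'_i.$$

By (8), the identity (10) for $\mu'$, and $\mu_i'\ge1$,

$$e_{j+1}(\mu')\le\Big\{\mu_i'+\kappa\,\frac{m-j}{j+1}\Big\}e_j(\mu'_{-i})\le\phi_j\,\mu_i'\,e_j(\mu'_{-i}).$$

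Multiply by $z_i^2/\mu'_i$ and sum over $i$. This gives $e_{j+1}(\mu')/\Sigma_{pp}\le\phi_je_j$, as required. ∎

**Proof of Theorem 1.** By Lemma 3(c), some $I\in\mathcal I_s$ has $\operatorname{tr}(H\Sigma_I)\le\phi_k\operatorname{tr}(H\Sigma)$. For the reverse inequality, use the grouped model with one group of size $m+1$ and $J=(1)$. There $\Sigma=1$, and Lemma 1 gives

$$\Sigma_I=1+\kappa\{(m+1)/|I|-1\}\ge\phi_k\qquad\text{for }|I|\le k+1.$$

Hence $\rho_{\rm sel}=\phi_k$.

For the pool, we claim that $0\le r_k(\mu_i)\le\bar r(\mu_i)$. If $k=0$, both functions equal one. If $k\ge1$, then (8) gives

$$e_k(\mu_{-i})\le\kappa\,\frac{m-k}k\,e_{k-1}(\mu_{-i}),$$

and the claim follows from (10).

By (4), $\Psi(r_k)\le(\kappa_s-1)^2/(4\kappa_s)$. Lemmas 2 and 3(b) give the stated covariance bound for the weights (3). The matching lower bound is (6), with $\mu$ the maximiser in (4). ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1, since $\kappa_s\le\kappa$.

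For the lower bound, use the example of Appendix A.2 with $\mu=(1+\kappa)/2$. Then $\operatorname{Var}(\xi_0)/\Sigma=(1+\kappa)^2/(4\kappa)$. Let $X^*$ be the largest absolute value of a summary in group 1. These summaries are centred normal with variance at most $\kappa$, so $\mathbb E(X^*)^2=O(\log d)$.

In (5) we have $0\le\beta_I\le ct_1\le ck/m$ and $|\eta_1|\le\sqrt m\,X^*$. Therefore

$$\mathbb E\max_{I\in\mathcal I_s}|A_IX-\xi_0|^2=O(s^2\log d/d)\to0.$$

Every convex combination of the $A_IX$ is within this maximum of $\xi_0$, however its weights are chosen. Its risk thus tends to $\operatorname{Var}(\xi_0)$, uniformly over the choice of weights. ∎

**Proof of Corollary 2.** Draw $K$ subsets independently from $\omega^{(k)}$ and weight them equally. Since $A_IVA_I^\top=\Sigma_I$, the expected risk of this pool is

$$(1-K^{-1})\,\mathcal R(\omega^{(k)})+K^{-1}\sum_I\omega_I^{(k)}\operatorname{tr}(H\Sigma_I).$$

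Some realisation does at least as well, so Theorem 1 and Lemma 3(c) give the upper bound.

A pool of $K$ components is a linear unbiased estimator based on at most $Ks$ summaries. By the Gauss–Markov theorem, it is no better than the posterior mean given their union. The lower bound is therefore $\rho_{\rm sel}$ with $Ks$ in place of $s$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $U_\ell$ be the Chebyshev polynomial of the second kind of degree $\ell$. It satisfies $(1-x^2)U_\ell(x)^2\le1$ on $[-1,1]$, and $U_\ell(\cosh\tau)=\sinh\{(\ell+1)\tau\}/\sinh\tau$. Put

$$x(\mu)=\frac{\kappa+1-2\mu}{\kappa-1},\qquad r_\ell^*(\mu)=\frac{U_\ell\{x(\mu)\}}{U_\ell(\cosh\tau)}.$$

Then $r^*_\ell(0)=1$. Since $(\mu-1)(\kappa-\mu)/\kappa=\{1-x(\mu)^2\}/\sinh^2\tau$, we obtain

$$1+\Psi(r_\ell^*)\le1+\sinh^{-2}\{(\ell+1)\tau\}=\coth^2\{(\ell+1)\tau\}.\tag{11}$$

Each $r_j$ has degree exactly $j$ and satisfies $r_j(0)=1$. Hence $r_k^*=\sum_{j=0}^k\gamma_jr_j$ for coefficients with $\sum_j\gamma_j=1$. The signed weights $\omega=\sum_j\gamma_j\omega^{(j)}$ are supported on $\mathcal I_s$ and satisfy $A(\omega)=A[r^*_k]$. Lemma 2 and (11) give the covariance bound.

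*Lower bound.* Use the grouped model with the chain of Appendix A.3 and $\ell=k+1$. Nonempty groups exist because $m+1\ge k+2$.

An identifying subset with at most $k+1$ elements meets group 0, so it misses one of the groups $1,\dots,\ell$. If it misses group $\ell$, its posterior does not involve $\eta_\ell$. Otherwise, tridiagonality makes $\operatorname{Cov}(\eta)$ block diagonal, with $\eta_0$ and $\eta_\ell$ in different blocks. Only $\eta_0$ has a mean depending on $\theta$, so again the posterior does not involve $\eta_\ell$.

All available posteriors are therefore functions of $(\xi_0,\dots,\xi_{\ell-1},X^\perp)$. For these data, the generalised least squares estimator is sufficient and has law $N\{\theta,1/(J_-^{-1})_{00}\}$. The minimax squared error for a normal mean equals the variance (Lehmann and Casella, 1998, Section 5.1). Dividing by $\Sigma$ and applying (7) completes the proof. ∎

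**Proof of Theorem 3.** Write $N=d/s$. Constants depend only on $p$, $\kappa$ and $\ell$.

*Part (i).* Use the grouped model with $\ell+1$ groups whose sizes differ by at most one. Take the chain of Appendix A.3 if $\ell\ge1$, and $J=(1)$ if $\ell=0$. Every $I\in\mathcal I_s$ has

$$t_i\le t:=s/\min_jn_j=O(1/N).$$

By Lemma 1, $\operatorname{Cov}(\eta)\succeq t^{-1}\mathrm{Id}$, and so $\Sigma_I\ge1/t$.

Let $a_I$ be the coefficient of $\eta_\ell$ in $A_IX$. If $\ell=0$, then $a_I=1$. If $\ell\ge1$, the argument for Theorem 2 shows that $a_I=0$ unless $I$ meets every group. If it does, then $\Omega=\operatorname{Cov}(\eta)$ is tridiagonal, and the cofactor formula gives

$$|a_I|=\frac{|(\Omega^{-1})_{0\ell}|}{(\Omega^{-1})_{00}}=\frac{\prod_{i=1}^\ell|J_{i-1,i}|}{\det\Omega_{\{1,\dots,\ell\}}}\le(\kappa t)^\ell.$$

In every case

$$a_I^2/\Sigma_I\le\sigma^{-2},\qquad\text{where }\sigma^{-2}:=\kappa^{2\ell}t^{2\ell+1}.$$

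Also $A_IX=F_I+a_I\xi_\ell$, where $F_I$ is a known function of $(\xi_0,\dots,\xi_{\ell-1},X^\perp)$.

Now give an observer $(\xi_0,\dots,\xi_{\ell-1},X^\perp)$, together with $Y_1,\dots,Y_M$ that are independent $N(\xi_\ell,\sigma^2)$ given $X$. If the $j$th request of a rule is $I$, the observer returns

$$F_I+a_IY_j+(\Sigma_I-a_I^2\sigma^2)^{1/2}Z_j,$$

with $Z_j$ an independent standard normal variable. Given $X$ and the earlier requests and replies, this has law $N(A_IX,\Sigma_I)$. The observer can thus reproduce any adaptive rule.

For the observer, the vector $(\xi_0,\dots,\xi_{\ell-1},\bar Y)$ is sufficient. Its law is $N\{\theta u_0,J+(\sigma^2/M)u_\ell u_\ell^\top\}$. As in the proof of Theorem 2, every rule has maximum risk at least

$$1\Big/\big[\{J+(\sigma^2/M)u_\ell u_\ell^\top\}^{-1}\big]_{00}.$$

By hypothesis $\sigma^2/M\to\infty$. The bound tends to infinity if $\ell=0$, and to $1/(J_-^{-1})_{00}$ otherwise. Apply (7).

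*Part (ii).* We first find levels $j_0,\dots,j_\ell\in\{0,\dots,k\}$ and coefficients $\gamma_i$ summing to one such that $r=\sum_i\gamma_ir_{j_i}$ satisfies

$$\phi_{j_i}=O(N),\qquad\gamma_i=O(N^\ell),\qquad1+\Psi(r)\le\coth^2\{(\ell+1)\tau\}+O(1/N).\tag{12}$$

For $\ell=0$, take $j_0=k$ and $\gamma_0=1$. Then (12) follows from the proof of Theorem 1.

For $\ell\ge1$, put $h=\max\{1,\lfloor k/(2\ell)\rfloor\}$ and $j_i=k-ih$. Since $k\ge\ell$, we have $0\le j_i/h\le4\ell$. Both $h$ and $j_i+1$ are of exact order $s$. In particular $\phi_{j_i}=O(N)$.

Let $c_{j,l}=e_{j-l}/e_j$ be the coefficient of $(-\mu)^l$ in $r_j$, with $c_{j,l}=0$ for $l>j$. The sum $e_1$ is of exact order $d$. For large $N$ and $1\le i\le k$, (8) gives

$$\frac i{e_1}\le\frac{e_{i-1}}{e_i}\le\frac i{e_1-\kappa s}.$$

Write $(j)_l=j(j-1)\cdots(j-l+1)$. Multiplying these bounds gives, uniformly in $j\le k$,

$$c_{j,l}=(j)_l\,e_1^{-l}\{1+O(1/N)\}\quad(l\le\ell),\qquad0\le c_{j,l}\le(C/N)^l\quad(\text{all }l).\tag{13}$$

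Consider the matrix with entries $(j_i)_l/h^l$, for $0\le i,l\le\ell$. Its entries are bounded. Column $l$ is a monic polynomial of degree $l$ evaluated at the points $j_i/h$, which have unit spacing. Its determinant is therefore the Vandermonde determinant $\pm\prod_{i=1}^\ell i!$, and its inverse is bounded.

By (13), the matrix with entries $(e_1/h)^lc_{j_i,l}$ differs from it by $O(1/N)$. So it too has a bounded inverse for large $N$. Since $e_1/h=O(N)$, there are $\gamma_i=O(N^\ell)$ for which $r$ and $r_\ell^*$ have the same coefficients in degrees $0,\dots,\ell$. Degree zero gives $\sum_i\gamma_i=1$. The second bound in (13) then gives

$$\sup_{1\le\mu\le\kappa}|r(\mu)-r_\ell^*(\mu)|\le O(N^\ell)\sum_{l>\ell}(C\kappa/N)^l=O(1/N).$$

Together with (11), this proves (12).

Finally, for each $i$ take $\lfloor M/(\ell+1)\rfloor$ draws from the linear opinion pool with weights $\omega^{(j_i)}$, choosing a new subset independently for each draw. Let $\widehat\theta_i$ be their mean, and put $\delta=\sum_i\gamma_i\widehat\theta_i$. Then $\mathbb E(\delta\mid X)=A[r]X$, so $\delta$ is unbiased.

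A single draw at level $j$ has unconditional covariance $2\sum_I\omega_I^{(j)}\Sigma_I$. By Lemma 3(c) this is at most $2\phi_j\Sigma$, which also bounds its expected conditional covariance given $X$. The draws are independent given $X$. Lemma 2 and (12) therefore yield

$$\operatorname{Cov}(\delta)\preceq\Big[\coth^2\{(\ell+1)\tau\}+O(1/N)+O(N^{2\ell+1}/M)\Big]\Sigma,$$

uniformly in $B$, $V$ and $\theta$. This proves (ii). The last assertion of the theorem follows from (ii) at $\ell$ and (i) at $\ell+1$. ∎
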